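\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A mean value proof of convergence for\\ guarded multi-gradient learning to optimize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned optimizer for multi-objective optimization (MOO) can be given a convergence guarantee by testing each of its updates against a stochastic multi-gradient step. Yang, Yang and Tang established such a guarantee for their guarded multi-gradient learning to optimize (GML2O) method. In this paper, we derive their theorem from one deterministic inequality, proved with the mean value theorem and a completed square. The inequality treats sampling noise and curvature as a single error and holds for every step size. The proof needs no continuity lemma for the direction subproblem, no descent lemma and no separate treatment of the early iterations. It also removes the hypothesis that the sampled gradients are bounded.
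\end{abstract}

\section{Introduction}

Multi-objective optimization (MOO) asks for a compromise among several objectives whose gradients may conflict. The multiple-gradient descent algorithm (MGDA) \cite{fliege,desideri} resolves the conflict by moving against the shortest convex combination of the gradients. When the gradients are sampled, this combination is biased and can fail to give descent \cite{zhou}. One remedy is to let the sample size grow \cite{liu}.

Another line of work learns the update rule from data \cite{andrychowicz} and protects it with a guard, which reverts to a conventional method when the learned update is poor \cite{heaton,premont}. Yang, Yang and Tang \cite{yyt} brought this approach to MOO. Their GML2O method guards a learned optimizer, ML2O, with the dynamic sampling stochastic multiple gradient (DSSMG) method. Their main result \cite[Theorem 4.2]{yyt} states that, for step sizes $1/k$ and sample sizes growing like $k^q$ with any $q>0$, the iterates $z_k$ satisfy
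\[
\E\sum_{k\ge1}\frac1k\,s(z_k)^2<\infty,
\]
where $s$ is the length of the exact MGDA direction.

Existing proofs of such estimates compare the sampled subproblem with the exact one in two ways. The first compares their solutions. The MGDA direction is H\"older continuous with exponent $1/2$, and in general no better \cite{svaiter}, so this route leads to fourth roots of the variance \cite{yyt,chen24}. The second, due to Chen \cite{chen26}, compares only the lengths of the solutions, which are Lipschitz continuous in the gradients. Chen credits the initial strategy to ChatGPT and notes that the Lipschitz property is implicit in \cite{svaiter}. Related analyses appear in \cite{huang,yang26}. Chen's argument is the simplest we know and the closest to ours. It treats the unguarded method, and it absorbs the curvature term under the condition $\alpha_k\le1/(2L)$, where $L$ is the smoothness constant. The steps $\alpha_k=1/k$ violate this condition for $k<2L$.

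In this paper, we regard a sampled gradient as an estimate of the true gradient \emph{along the whole step}. If its error there is at most $\delta$, then a step of size $\alpha$ lowers every objective by at least $\alpha(s^2/4-\delta^2)$. Summing this inequality proves the theorem. The approach has two advantages:

$\bullet$ There is no curvature term to absorb, so there is no condition on the step size and all iterations are handled alike.

$\bullet$ Smoothness and randomness enter only through the bound on $\E\delta^2$. As a result, the sampled gradients need not be bounded, and H\"older continuous gradients suffice.

We keep from \cite{chen26} the idea of comparing lengths rather than directions. Pairing a minimum-norm vector with the gradients along a step goes back to Goldstein's work in nonsmooth optimization \cite{goldstein}, and the treatment of the guard is that of \cite{yyt}. Our contribution is the shorter argument that results from merging the two errors.

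Section \ref{sec:pre} fixes the notation. Section \ref{sec:main} proves the convergence estimate for DSSMG and then for GML2O, and compares the proof with earlier ones. Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\|\cdot\|$ be the Euclidean norm, $[M]=\{1,\dots,M\}$, and $\Delta_M$ the probability simplex in $\R^M$. We consider
\begin{equation}\label{eq:moo}
\min_{x\in\R^N}F(x)=\big(f^1(x),\dots,f^M(x)\big)^T,
\end{equation}
where every $f^i:\R^N\to\R$ is differentiable.

\begin{definition}[Pareto criticality]
A point $x$ is Pareto critical for \eqref{eq:moo} if no vector $v$ satisfies $\nabla f^i(x)^Tv<0$ for all $i\in[M]$.
\end{definition}

Given $y^1,\dots,y^M\in\R^N$, let $d$ be the point of least norm in their convex hull. The function $t\mapsto\|d+t(y^i-d)\|^2$ on $[0,1]$ is smallest at $t=0$, so its derivative there is nonnegative. This is the classical inequality
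\begin{equation}\label{eq:proj}
(y^i)^Td\ge\|d\|^2,\qquad i\in[M].
\end{equation}

We measure criticality by
\[
s(x)=\min_{\lambda\in\Delta_M}\Big\|\sum_{i=1}^M\lambda^i\nabla f^i(x)\Big\|,
\]
which is written $\|\nabla F(x)\lambda^*\|$ in \cite{yyt}. If $s(x)=0$, no common descent direction exists. If $s(x)>0$, then \eqref{eq:proj} with $y^i=\nabla f^i(x)$ shows that $-d$ is one. Thus $s$ vanishes exactly at the Pareto critical points.

\section{GML2O}\label{sec:main}

We first analyze the fallback method and then check that the guard preserves the one inequality on which the analysis rests.

\subsection{DSSMG}

Fix $q>0$ and $N_B>0$, and let $N_k=\lceil\max\{N_B,k^q\}\rceil$.

\begin{alg}[DSSMG \cite{yyt}]\label{alg:dssmg}
Start from a given $x_1\in\R^N$. For $k=1,2,\dots$:
\begin{enumerate}
\item Draw $\xi_{k,1},\dots,\xi_{k,N_k}$ and set $y_k^i=\frac1{N_k}\sum_{j=1}^{N_k}\nabla f^i(x_k,\xi_{k,j})$ for $i\in[M]$.
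\item Let $d_k$ be the point of least norm in the convex hull of $y_k^1,\dots,y_k^M$.
\item Set $x_{k+1}=x_k-\alpha_kd_k$.
\end{enumerate}
\end{alg}

The hypotheses are those of \cite{yyt}. They refer to the iterates of the method under study.

\begin{assumption}\label{as:noise}
The samples drawn at step $k$ are i.i.d.\ and independent of the past. For all $i$ and $k$,
\[
\E_\xi\nabla f^i(x_k,\xi)=\nabla f^i(x_k),\qquad
\E_\xi\|\nabla f^i(x_k,\xi)-\nabla f^i(x_k)\|^2\le\sigma^2 .
\]
\end{assumption}

\begin{assumption}\label{as:f}
There are finite constants $F_{\inf}$, $C$ and $L$ such that, for all $i$ and $k$,

(a) $\E f^i(x_k)\ge F_{\inf}$;

(b) $\|\nabla f^i(x_k)\|\le C$;

(c) $\nabla f^i$ is $L$-Lipschitz.
\end{assumption}

\begin{remark}
Given the past, $y_k^i$ is an average of $N_k$ independent vectors with mean $\nabla f^i(x_k)$, so its variance is at most $\sigma^2/N_k$. Put $\varepsilon_k=\max_i\|y_k^i-\nabla f^i(x_k)\|$. Bounding a maximum of squares by their sum, and using (b) for the second estimate, we obtain
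\begin{equation}\label{eq:var}
\E\varepsilon_k^2\le M\sigma^2k^{-q},\qquad \E\|y_k^1\|^2\le C^2+\sigma^2 .
\end{equation}
\end{remark}

The next lemma is deterministic and uses neither assumption.

\begin{lemma}\label{lem}
Let $x\in\R^N$ and $\alpha>0$, and let $d$ be the point of least norm in the convex hull of $y^1,\dots,y^M$. Suppose that $\|\nabla f^i(w)-y^i\|\le\delta$ for all $i\in[M]$ and all $w$ on the segment $[x,x-\alpha d]$. Then
\[
f^i(x-\alpha d)-f^i(x)\le-\frac\alpha4\,s(x)^2+\alpha\delta^2,\qquad i\in[M].
\]
\end{lemma}

\begin{proof}
Write $d=\sum_j\lambda^jy^j$ with $\lambda\in\Delta_M$, and put $r=\|d\|$. Then $s(x)\le\|\sum_j\lambda^j\nabla f^j(x)\|\le r+\delta$. By the mean value theorem and \eqref{eq:proj}, for each $i$ some $w$ on the segment satisfies
\[
\frac{f^i(x)-f^i(x-\alpha d)}{\alpha}=\nabla f^i(w)^Td\ \ge\ (y^i)^Td-\delta r\ \ge\ r^2-\delta r .
\]
Finally, $r^2-\delta r=\frac14(r+\delta)^2+\frac34(r-\delta)^2-\delta^2\ge\frac14s(x)^2-\delta^2$.
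\end{proof}

Summing the lemma over the iterations gives \cite[Theorem 4.1]{yyt} with an explicit bound.

\begin{theorem}\label{th:dssmg}
Let $x_k$ be generated by Algorithm \ref{alg:dssmg} with $\alpha_k=1/k$ and any $q>0$, $N_B>0$. Under Assumptions \ref{as:noise} and \ref{as:f},
\[
\lim_{K\to\infty}\E\sum_{k=1}^K\alpha_ks(x_k)^2\le4\big(f^1(x_1)-F_{\inf}\big)+B,
\]
where $B=8M\sigma^2(1+1/q)+10L^2(C^2+\sigma^2)$.
\end{theorem}

\begin{proof}
Since $\|d_k\|\le\|y_k^1\|$, Assumption \ref{as:f}(c) lets us apply Lemma \ref{lem} with $\delta_k=\varepsilon_k+L\alpha_k\|y_k^1\|$. Hence, on every sample path,
\begin{equation}\label{eq:step}
f^1(x_{k+1})-f^1(x_k)\le-\frac{\alpha_k}4\,s(x_k)^2+\alpha_k\delta_k^2 .
\end{equation}
By \eqref{eq:var},
\begin{equation}\label{eq:err}
4\sum_{k\ge1}\alpha_k\E\delta_k^2\le8\sum_{k\ge1}\Big(\frac{M\sigma^2}{k^{1+q}}+\frac{L^2(C^2+\sigma^2)}{k^3}\Big)\le B .
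\end{equation}
Summing \eqref{eq:step} over $k\le K$ and then taking expectations gives
\[
\E\sum_{k=1}^K\alpha_ks(x_k)^2\le4\big(f^1(x_1)-\E f^1(x_{K+1})\big)+B\le4\big(f^1(x_1)-F_{\inf}\big)+B .
\]
The left side is nondecreasing in $K$, so its limit exists and obeys the same bound.
\end{proof}

\subsection{GML2O}

In GML2O, a recurrent network proposes a direction $g_k$ from the current sampled gradients and its stored history. The architecture plays no part in the proof, so we allow $g_k$ to be any measurable function of the information available at step $k$.

\begin{alg}[GML2O \cite{yyt}]\label{alg:gml2o}
Start from a given $z_1\in\R^N$. For $k=1,2,\dots$:
\begin{enumerate}
\item Compute $y_k^1,\dots,y_k^M$ and $d_k$ at $z_k$ by steps 1 and 2 of Algorithm \ref{alg:dssmg}.\footnote{The pseudocode in \cite{yyt} prints $N_B$ in the sample average and $u_k^i$ in the subproblem, and its min--max formula for $d_k$ has the opposite sign to its minimum-norm formula. We follow the theorem and proof there, which use $N_k$, $y_k^i$ and the minimum-norm point.}
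\item Form the fallback candidate $z_k-\alpha_kd_k$ and the learned candidate $z_k-\alpha_kg_k$.
\item Let $z_{k+1}$ be the candidate $z$ with the smaller value of $\max_i\{f^i(z)-f^i(z_k)\}$, choosing the fallback in a tie.
\end{enumerate}
\end{alg}

We now obtain the main theorem \cite[Theorem 4.2]{yyt}, without its hypothesis that the sampled gradients are bounded.

\begin{theorem}\label{th:main}
Let $z_k$ be generated by Algorithm \ref{alg:gml2o} with $\alpha_k=1/k$ and any $q>0$, $N_B>0$. If Assumptions \ref{as:noise} and \ref{as:f} hold for these iterates, then
\[
\lim_{K\to\infty}\E\sum_{k=1}^K\alpha_ks(z_k)^2\le4\big(f^1(z_1)-F_{\inf}\big)+B<\infty .
\]
\end{theorem}

\begin{proof}
Define $\varepsilon_k$ and $\delta_k$ as before, now at $z_k$. The point $z_k$ is fixed before the $k$th batch is drawn, so \eqref{eq:var} and \eqref{eq:err} still hold. Step 3 and Lemma \ref{lem} give
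\[
f^1(z_{k+1})-f^1(z_k)\le\max_{i\in[M]}\big\{f^i(z_k-\alpha_kd_k)-f^i(z_k)\big\}\le-\frac{\alpha_k}4\,s(z_k)^2+\alpha_k\delta_k^2 .
\]
This is \eqref{eq:step} for $z_k$. Sum over $k\le K$, take expectations, and apply \eqref{eq:err} and Assumption \ref{as:f}(a).
\end{proof}

By monotone convergence, $\sum_ks(z_k)^2/k$ is finite almost surely. Since $\sum_k1/k=\infty$, it follows that $\liminf_ks(z_k)=0$ almost surely. This is the sense in which the estimate, here and in \cite{yyt}, expresses convergence to Pareto criticality.

\begin{remark}[Comparison with earlier proofs]
The proof in \cite{yyt} derives H\"older continuity of the direction from strong convexity of the min--max subproblem. It then bounds a fourth moment and applies Young's inequality twice, with parameters tuned to $k$. None of these steps is needed above.

The proof of \cite[Theorem 1]{chen26} is already short, so the saving there is smaller. Its one-step bound uses \eqref{eq:proj}, Young's inequality, the descent lemma, absorption of the curvature term for $\alpha_k\le1/(2L)$, and a Lipschitz lemma for the minimum norm. It then takes conditional expectations and checks integrability by induction. To reach Theorem \ref{th:main} by that route, one must also estimate the iterations $k<2L$ separately and restart from the random point they produce.

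Lemma \ref{lem} retains \eqref{eq:proj} and, from the Lipschitz lemma, the triangle inequality $s\le r+\delta$. The mean value theorem and one identity replace the rest of the one-step bound. The absorption step, the step size condition and the initial phase all disappear. Because we sum before taking expectations, the induction is not needed either.
\end{remark}

\begin{remark}[Weaker hypotheses]
The following two variants require only a new bound on $\E\delta_k^2$.

(i) Suppose that each $\nabla f^i$ is H\"older continuous with constant $L$ and exponent $\nu\in(0,1]$. Take $\delta_k=\varepsilon_k+L(\alpha_k\|y_k^1\|)^\nu$. By Jensen's inequality, the second summand in \eqref{eq:err} becomes $L^2(C^2+\sigma^2)^\nu k^{-1-2\nu}$. This is summable, so both theorems hold with a different $B$.

(ii) Suppose that, as in \cite{chen26}, Assumption \ref{as:f}(a) and (b) are replaced by a global lower bound $f^1\ge F_{\inf}$. Put $V_k=\E f^1(z_k)-F_{\inf}$. The standard inequality $\|\nabla f^1\|^2\le2L(f^1-F_{\inf})$ gives $\E\|y_k^1\|^2\le2LV_k+\sigma^2$. Then \eqref{eq:step} for $z_k$ yields
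\[
V_{k+1}\le(1+4L^3k^{-3})V_k+2M\sigma^2k^{-1-q}+2L^2\sigma^2k^{-3}.
\]
Thus $\sup_kV_k<\infty$, and \eqref{eq:var} and Theorem \ref{th:main} hold with $C^2=2L\sup_kV_k$.
\end{remark}

\section{Conclusion}\label{sec:end}

We have proved the convergence estimates of Yang, Yang and Tang for DSSMG and GML2O from one inequality that is valid for all step sizes. The proof measures the gradient error along the whole step, so that noise and curvature need no separate treatment.

As in \cite{yyt}, the guard here compares exact objective values. It would be useful to determine how many samples are required when those values must also be estimated.

\end{document}
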